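\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,hyperref,amssymb,mathtools,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{Limits of robustness of linear controllers for parabolic systems with an uncertain reaction coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the largest error $\eps(\delta)$ on a constant reaction coefficient under which one finite-dimensional linear time-invariant controller, of any order, can guarantee the decay rate $\delta$. The plants are parabolic Riesz-spectral systems with finitely many inputs and outputs, and with all but finitely many eigenvalues real. For one input or one output, this nonconvex problem is reduced to a convex one, which determines $\min(1,\eps)$ up to a bounded shift of $\delta$ and a factor polynomial in $\delta$ and in the logarithm of the margin. For one input, $\eps(\delta)$ is infinite if a static combination of the measurements has no invariant zero, and tends to zero otherwise. For the Dirichlet heat equation in dimension $d\geq2$, every finite set of distributed actuators and sensors gives $\eps(\delta)\leq\exp(-c\,\delta^{d/2})$ for large $\delta$. The exact exponent is computed for scalar collocated plants under Weyl and separation conditions. In dimension two, each mode to be moved then costs asymptotically a factor $(1+\sqrt2)^4\approx34$ in accuracy.
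\end{abstract}

\section{Introduction}

Finite-dimensional controllers for diffusion processes are usually computed from a finite number of eigenvalues and modal coefficients. This approach goes back to~\cite{Curtain82,Sakawa83} and now covers many types of actuation and measurement~\cite{Katz20,Lhachemi21,Grune21}. The spectral data, however, are never known exactly. Bajodek, Lhachemi and Valmorbida~\cite{BLV} show that their reduced-order controller withstands sufficiently small errors on these data, and they mention an uncertain constant reaction coefficient as a case of interest. Robustness to small perturbations is also proved in~\cite{Natarajan26} for unbounded input and output operators. Such results do not say whether the errors must be small because of the design, or because no linear controller can do better.\\

We address this question for the family $\mathcal A+\lambda I$, where $\mathcal A$ is the state operator and $\lambda$ is an unknown real constant. Let $\eps(\delta)$ be the supremum of the numbers $\eps$ such that one finite-dimensional linear time-invariant controller achieves the decay rate $\delta$ for all $|\lambda|\leq\eps$. An upper bound on $\eps(\delta)$ also applies to every richer model in which each eigenvalue may be wrong by $\eps$.

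Optimal margins are known for unstructured perturbations~\cite{Glover86,CurtainGlover86} and for an uncertain gain~\cite{KT85}. Real parameters that enter the characteristic polynomial affinely lead to a convex problem~\cite{RM94}. Here $\lambda$ acts on every mode, and one has to stabilize all the translates $G(s-\lambda)$ of a transcendental function. This is a simultaneous stabilization problem~\cite{Blondel94}, comparable to the delay margin problem~\cite{MM07}. Large sensitivity has been found in pole placement~\cite{MX96} and in the localized control of extended systems~\cite{GH02}. It does not settle the question, since a controller may be very sensitive to general perturbations and insensitive to one given parameter. Indeed, high gain handles large parameter sets for minimum-phase plants~\cite{Kwakernaak82}.\\

Throughout, the plant has finitely many inputs and outputs, all its modes are controllable and observable, and its eigenvalues have a polynomial counting function and are real with finitely many exceptions (Assumptions~\ref{a1} and~\ref{a2}). The results are the following.
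\begin{itemize}
\item With one input or one output, $\min(1,\eps(\delta))$ is given by a convex problem, up to a bounded shift of $\delta$ and a factor polynomial in $\delta$ and in the logarithm of the margin (Corollary~\ref{cor:convex}).
\item With one input, either a static combination of the outputs has no invariant zero and $\eps(\delta)=\infty$ for all $\delta$, or $\eps(\delta)\to0$ (Theorem~\ref{thm:dich}).
\item If the number $n(\delta)$ of eigenvalues of modulus at most $\delta$ satisfies $n(\delta)\sim c\,\delta^\rho$ with $\rho>1/2$, then $\eps(\delta)$ is exponentially small in $n(\delta)$, for any finite numbers of inputs and outputs. For $\rho=1/2$, the same holds for scalar plants with at least one zero (Theorem~\ref{thm:upper}).
\item For scalar collocated plants with $\rho\geq1/2$, a power saving in the Weyl law, and polynomial lower bounds on gaps and residues, the exponent is computed exactly (Corollary~\ref{cor:exact}).
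\end{itemize}
We are not aware of earlier bounds of this kind for the present problem. For comparison, full state feedback acting on an open set stabilizes parabolic equations with overshoot $e^{C\sqrt\delta}$ in every dimension~\cite{XXZ26}, and therefore tolerates all bounded perturbations of size $e^{-C'\sqrt\delta}$.

The main idea is to average the logarithmic derivative of the characteristic function over the uncertain parameter. The average has a bound that does not depend on the controller. Stability makes the averaged quantity subharmonic in $s$, which turns this bound into a pointwise one for some value of $\lambda$. The use of logarithmic derivatives and Wronskians is borrowed from Cartan's value distribution theory~\cite{Cartan33}. The final division by Blaschke products is classical in the study of feedback limitations~\cite{FL85}.\\

Section~2 gives the setting and the estimates used later. Section~3 establishes the convex reduction. Section~4 derives the limits of robustness, and Section~5 applies them to examples.\\

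\textbf{Notation:} We write $\jb s=2+|s|$ and $\CC_\delta=\{s\in\CC:\re s>-\delta\}$. The Euclidean norm is $|\cdot|$, and fractional powers are principal branches. A function $h$ is real if $h(\bar s)=\overline{h(s)}$. The letter $C$ denotes positive constants that may change from line to line. They never depend on $\delta$ or on the controller.

\section{Preliminaries and assumptions}

\subsection{System data}

In modal coordinates, the plant is
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
\dot x_0&=(A_0+\lambda I)x_0+B_0u,\\
\dot z_i&=(a_i+\lambda)z_i+b_iu,\qquad i\in\mathbb N,\\
y&=C_0x_0+\textstyle\sum_i c_iz_i,
\end{aligned}\right.
\end{equation}
with $u\in\R^{n_u}$, $y\in\R^{n_y}$ and $(z_i)\in\ell_2(\mathbb N)$. All coefficients are real. The finite matrix $A_0$, possibly empty, contains the nonreal eigenvalues and the Jordan blocks. The plant is \emph{scalar} if $n_u=n_y=1$. Let $\Lambda=(s_j)_{j\geq1}$ be the eigenvalues for $\lambda=0$, repeated with algebraic multiplicity, and let $n(r)$ count those of modulus at most $r$.

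\begin{assum}\label{a1}
We have $\sup_i a_i<\infty$, $n(r)\leq C\jb r^C$ and $\sum_i(|b_i|^2+|c_i|^2)/\jb{a_i}<\infty$.
\end{assum}

The last condition allows all bounded input and output operators, as well as Neumann actuation and point measurements in dimension one. The transfer function of~\eqref{eq:plant} is $G(s-\lambda)$, where
\[
G(s)=C_0(sI-A_0)^{-1}B_0+\sum_i\frac{c_ib_i}{s-a_i}.
\]
By dominated convergence, $G\to0$ at infinity in every sector $|\arg s|\leq\theta<\pi$.

A \emph{controller} is a real system of any finite order,
\begin{equation}\label{eq:cont}
\dot{\hat x}=L\hat x+My,\qquad u=K\hat x+Jy,
\end{equation}
with transfer function $H(s)=J+K(sI-L)^{-1}M$. The feedback is a finite-rank perturbation that is continuous on the form domain $\{\sum\jb{a_i}|z_i|^2<\infty\}$, so it has relative form bound zero. The closed-loop operator therefore has compact resolvent and generates an analytic semigroup, whose growth bound is given by its eigenvalues. We say that the controller \emph{achieves the rate $\delta$} if these eigenvalues all satisfy $\re s<-\delta$. With $\sup\emptyset=0$, define
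\[
\eps(\delta)=\sup\{\eps>0:\ \text{one controller achieves the rate $\delta$ for all }\lambda\in[-\eps,\eps]\}.
\]
This function is nonincreasing.

\begin{rem}\label{rem:shift}
Replacing $L$ by $L+\delta I$ shows that $\eps(\delta)$ is also the supremum of the numbers $\eps$ such that one controller stabilizes~\eqref{eq:plant} for all $\lambda\in[\delta-\eps,\delta+\eps]$. All results can thus be read as statements on plain stabilization with a large reaction coefficient.
\end{rem}

\subsection{Controllability and observability}

\begin{assum}\label{a2}
The restriction of~\eqref{eq:plant} to each generalized eigenspace is controllable and observable.
\end{assum}

If this assumption fails, some eigenvalue cannot be moved and $\eps(\delta)=0$ for large $\delta$. Assumptions~\ref{a1} and~\ref{a2} are in force from now on.

Fix a real entire function $\Delta$ of finite order with zero sequence $\Lambda$. For a scalar plant, Assumption~\ref{a2} means that $\Delta$ and $\Delta G$ have no common zero. Let $g=(1,g_1,\dots,g_m)^\top$ be a basis of the real vector space spanned by $1$ and the minors of all sizes of $G$. Put $f=\Delta g$. Then
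\[
1\leq m\leq\binom{n_u+n_y}{n_u}-1.
\]
When $n_u=1$, we discard linearly dependent outputs and take $g=(1,G^\top)^\top$, so that $m=n_y$.

\begin{lem}\label{lem:char}
The column $f$ is entire. For each controller there is a row $P=(P_0,\dots,P_m)$ of real polynomials such that the closed-loop eigenvalues are the zeros in $s$ of
\begin{equation}\label{eq:F}
F(s,\lambda)=\det(sI-L)\,\Delta(s-\lambda)\det\big(I-H(s)G(s-\lambda)\big)=P(s)f(s-\lambda).
\end{equation}
If $n_u=1$, every real polynomial row with $P_0$ monic and $\deg P_j\leq\deg P_0$ comes from a controller.
\end{lem}
\begin{proof}
In a given disc, write $G=C_\circ(sI-A_\circ)^{-1}B_\circ+G_\circ$, where $A_\circ$ collects the eigenvalues in the disc and $G_\circ$ is holomorphic there. For $s-\lambda$ in this disc, eliminate the other modes from the eigenvalue equation. What remains is a finite linear system with matrix
\[
\begin{bmatrix}(s-\lambda)I-A_\circ&0&-B_\circ\\-MC_\circ&sI-L&-MG_\circ(s-\lambda)\\-JC_\circ&-K&I-JG_\circ(s-\lambda)\end{bmatrix}.
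\]
By Schur's formula, its determinant is $F$ up to a zero-free factor. The same formula shows that each minor of $G$ times $\det(sI-A_\circ)$ is holomorphic in the disc, and that each minor of $H$ times $\det(sI-L)$ is a polynomial. The Cauchy--Binet expansion of $\det(I-HG)$ then gives $P$. For the last claim, realize $H=-(P_1,\dots,P_m)/P_0$ in observer canonical form.
\end{proof}

\subsection{Motivating examples}

The first example is a rod heated at one end, with point sensors at $\xi_1,\dots,\xi_{n_y}\in[0,1]$:
\begin{equation}\label{eq:rod}
\partial_tz=\partial_{\theta\theta}z+\lambda z,\qquad\partial_\theta z(t,0)=0,\quad\partial_\theta z(t,1)=u(t),\qquad y_l(t)=z(t,\xi_l).
\end{equation}
Here one can take $\Delta(s)=\sqrt s\sinh\sqrt s$, and then $\Delta G_l=\cosh(\xi_l\sqrt s)$.

The second example is the heat equation on a bounded domain $\mathcal O\subset\R^d$, with profiles $\mathsf b_j,\mathsf c_l\in L_2(\mathcal O)$:
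\begin{equation}\label{eq:heat}
\partial_tz=\nabla^2z+\lambda z+\sum_{j=1}^{n_u}\mathsf b_ju_j,\qquad z|_{\partial\mathcal O}=0,\qquad y_l=\int_{\mathcal O}\mathsf c_lz.
\end{equation}
Both examples satisfy Assumption~\ref{a1}. For~\eqref{eq:heat}, Weyl's law gives $n(r)\sim c\,r^{d/2}$ with $c>0$.

\subsection{Estimates on the system data}

The first estimate is a lemma on the logarithmic derivative. Its uniformity over the space $V$ is what will make our bounds independent of the controller.

\begin{lem}\label{lem:log}
Let $V$ be a finite-dimensional space of entire functions of finite order. There is a constant $C$ such that, for all $h\in V\setminus\{0\}$ and $R\geq2$, the function $h$ has at most $CR^C$ zeros $\zeta_l$ in $|s|\leq4R$, and
\begin{equation}\label{eq:landau}
|h'(s)/h(s)|\leq CR^C+\sum_l|s-\zeta_l|^{-1}\qquad(|s|\leq R).
\end{equation}
Moreover, for all $s\in\CC$ and $0<\nu\leq1$,
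\begin{equation}\label{eq:average}
\frac1{2\nu}\int_{-\nu}^{\nu}\Big|\nu\,\frac{h'(s-\lambda)}{h(s-\lambda)}\Big|^{1/2}\dd\lambda\leq C\jb s^C.
\end{equation}
\end{lem}
\begin{proof}
Normalize $h$ so that its maximum modulus on the closed unit disc is $|h(w_0)|=1$. All norms on $V$ are equivalent, so $\log|h(s)|\leq C\jb s^C$ uniformly in $h$. Jensen's formula centred at $w_0$ bounds the number of zeros.

Landau's lemma~\cite[\S3.9, Lemma~$\alpha$]{Titchmarsh} states the following. If $|h/h(w_0)|<e^T$ on $|s-w_0|\leq r$, with $T>1$, then $h'/h-\sum(s-\zeta)^{-1}=O(T/r)$ on $|s-w_0|\leq r/4$, where $\zeta$ runs over the zeros in $|\zeta-w_0|\leq r/2$. Taking $r=4(R+1)$ gives~\eqref{eq:landau}.

Finally, \eqref{eq:average} follows from~\eqref{eq:landau}, the subadditivity of the square root, and the bound $\frac1{2\nu}\int_{-\nu}^\nu(\nu/|\lambda-\zeta|)^{1/2}\dd\lambda\leq2$, valid for all $\zeta\in\CC$.
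\end{proof}

Put $\omega(s)=\jb s+1/\dist(s,\Lambda)$. Let $\mathcal M$ be the algebra of meromorphic functions $\varphi$ such that $|\varphi|\leq C\omega^C$ for some $C$. It is closed under differentiation, by Cauchy's estimate. It contains the entries of $G$, by Assumption~\ref{a1}, and $\Delta'/\Delta$, by~\eqref{eq:landau}. Since $n$ grows polynomially,
\begin{equation}\label{eq:circle}
\text{each $s$ is the centre of a circle of radius in $(\tfrac12,1)$ on which }\omega\leq C\jb s^C.
\end{equation}
The maximum principle then shows that $f$ has finite order.

Call a union of discs with centres $w_l$ and radii $r_l$ \emph{thin} if $\sum r_l/|w_l|<\infty$. Almost every ray from the origin meets only finitely many of these discs. For fixed $A>1$, the discs that meet $\{r/A\leq|s|\leq Ar\}$ have total radius $o(r)$ as $r\to\infty$. We use the following theorem of Hayman~\cite{Hayman56}, see also~\cite[Lecture~15]{Levin96}: \emph{if $v\not\equiv-\infty$ is subharmonic and nonpositive in $\re x>0$, then $v(x)=-\tau\re x+o(|x|)$ for some $\tau\geq0$, as $x\to\infty$ outside a thin set.}

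The next lemma shows that a nonzero function of $\mathcal M$ is rarely smaller than $e^{-C\sqrt{|s|}}$, however dense the spectrum is.

\begin{lem}\label{lem:hayman}
Let $\varphi\in\mathcal M\setminus\{0\}$. There is a number $\tau(\varphi)\geq0$ such that
\begin{equation}\label{eq:hayman}
\log|\varphi(s)|=-\tau(\varphi)\re\sqrt s+o(|s|^{1/2})
\end{equation}
as $s\to\infty$ outside the negative axis and a thin set. For large $s$ with $|\arg s|\leq2\pi/3$,
\begin{equation}\label{eq:mean}
\frac1{2\pi}\int_0^{2\pi}\log|\varphi(s+e^{i\theta})|\,\dd\theta\geq-C|s|^{1/2}\log|s|.
\end{equation}
For a scalar plant, $\tau(G')\leq\tau(G)$.
\end{lem}
\begin{proof}
After multiplication by a polynomial, we may ignore the nonreal eigenvalues. Take $\sigma$ larger than all real eigenvalues, and cut the plane along $(-\infty,\sigma]$. Put $x=\sqrt{s-\sigma}$ and
\[
\Xi(s)=(1+x)\Big(1+\sum_{s_j\in\R}\jb{s_j}^{-\beta}(s-s_j)^{-1/3}\Big),
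\]
where $\beta$ is so large that $\sum\jb{s_j}^{-\beta}<\infty$. All terms of the series have arguments in $(-\pi/3,\pi/3)$. Hence $|\Xi|\geq|1+x|\,(1+\frac12\jb{s_j}^{-\beta}|s-s_j|^{-1/3})$ for each real $s_j$. It follows that $|\varphi|\leq C|\Xi|^\ell$ for some integer $\ell$. Hayman's theorem, applied in the variable $x$ to $\log|\varphi/(C\Xi^\ell)|$ and to $-\log|\Xi|$, gives~\eqref{eq:hayman}, because squaring preserves thinness near infinity. Since $\varphi$ is polynomially bounded on nonreal rays, $\tau(\varphi)\geq0$.

For~\eqref{eq:mean}, let $r=|s|$. The function $v=\log|\varphi|-C\log r$ is subharmonic and nonpositive in the disc of centre $s$ and radius $r/2$. Let $\mu(t)$ be its mean on the concentric circle of radius $t$. By~\eqref{eq:hayman}, $v\geq-C\sqrt r$ at some point within $r/16$ of $s$. At that point, the Poisson kernel of the circle of radius $r/8$ is at least $1/3$, so $\mu(r/8)\geq-3C\sqrt r$. Since $\mu$ is convex in $\log t$ and $\mu(r/4)\leq0$, we get $\mu(1)\geq(1+\log_2(r/8))\,\mu(r/8)$, which is~\eqref{eq:mean}.

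The last claim is trivial if $\tau(G')=0$. Otherwise, use $G(s)=-\int_s^\infty G'$ along a ray of the right half-plane on which~\eqref{eq:hayman} holds for both $G$ and $G'$.
\end{proof}

On a circle or vertical segment that avoids $\Lambda$ and the thin set, \eqref{eq:hayman} extends by continuity to the points of the negative axis.

\section{Synthesis of the controller with uncertainties}

This section compares robust stabilization with a convex feasibility problem.

\subsection{Controller data}

\begin{defn}
Let $0<\nu\leq1$ and $\alpha>0$. A \emph{$(\delta,\nu,\alpha)$-certificate} is a real holomorphic row $k$ on $\CC_\delta$ such that
\begin{equation}\label{eq:cert}
k(s)f(s)=1,\qquad|k(s)f^{(j)}(s)|\leq\big(\jb s^\alpha/\nu\big)^j\qquad(s\in\CC_\delta,\ 1\leq j\leq m).
\end{equation}
We denote by $\nu_\alpha(\delta)$ the supremum of the numbers $\nu$ for which a certificate exists.
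\end{defn}

For fixed $\nu$, the constraints~\eqref{eq:cert} are convex in $k$ and involve only the nominal plant. They consist of a B\'ezout identity and $m$ weighted $H^\infty$ bounds.

Let $\mathbf W=[f,f',\dots,f^{(m)}]$. The entries of $\mathbf W/\Delta$ belong to $\mathcal M$. Its determinant $w$ is not identically zero, since the entries of $f$ are linearly independent. For a scalar plant, $w=G'$. Given a certificate, put $q=\Delta k$. This row vanishes on $\Lambda\cap\CC_\delta$, with multiplicities, and $wq=k\mathbf W\operatorname{adj}(\mathbf W/\Delta)$. Hence, with $C$ depending also on $\alpha$,
\begin{equation}\label{eq:q}
qg=1,\qquad|wq|\leq C\nu^{-m}\omega^C\qquad\text{on }\CC_\delta.
\end{equation}

\subsection{Averaging over the uncertainty}

Every robust controller yields a certificate, whatever the numbers of inputs and outputs.

\begin{thm}\label{thm:nec}
There is a number $\alpha_0$, depending only on the plant, with the following property. Let $\delta\geq0$ and $0<\nu\leq1$. If a controller achieves the rate $\delta+2$ for all $|\lambda|\leq\nu$, then a $(\delta,\nu,\alpha_0)$-certificate $k$ exists. It can be chosen so that $k(s)f(s-t)\neq0$ on $\CC_\delta$ for all $t$ in one of the intervals $[0,\nu]$ and $[-\nu,0]$.
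\end{thm}
\begin{proof}
For $|\lambda|\leq\nu$, the function $F(\cdot,\lambda)$ has no zero in $\CC_{\delta+2}$. Therefore
\[
v_\lambda(s)=\sum_{j=1}^m\Big|\nu^j\,\frac{P(s)f^{(j)}(s-\lambda)}{F(s,\lambda)}\Big|^{1/(2j)}
\]
is subharmonic there.

Fix $s\in\CC_{\delta+2}$ and put $h=P(s)f(\cdot)$, which is not identically zero. The functions $h,\dots,h^{(m)}$ lie in the span $V$ of the entries of $\mathbf W$. This space depends neither on $s$ nor on the controller. If $h^{(j)}\not\equiv0$, the inequality of arithmetic and geometric means gives
\[
\Big|\nu^j\frac{h^{(j)}}h\Big|^{1/(2j)}=\prod_{l=0}^{j-1}\Big|\nu\frac{h^{(l+1)}}{h^{(l)}}\Big|^{1/(2j)}\leq\frac1j\sum_{l=0}^{j-1}\Big|\nu\frac{h^{(l+1)}}{h^{(l)}}\Big|^{1/2}.
\]
By~\eqref{eq:average}, we obtain $\frac1{2\nu}\int_{-\nu}^\nu v_\lambda(s)\,\dd\lambda\leq C\jb s^\beta$, where $C$ and $\beta$ depend only on the plant.

Multiply by $\jb s^{-\beta-3}$ and integrate with respect to area. By Tonelli's theorem, there is $\lambda_*\in[-\nu,\nu]$ such that
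\[
\iint_{\CC_{\delta+2}}v_{\lambda_*}(s)\jb s^{-\beta-3}\leq C.
\]
The submean inequality on unit discs gives $v_{\lambda_*}(s)\leq C\jb s^{\beta+3}$ on $\CC_{\delta+1}$. Since $\jb s\geq2$, the row
\[
k(s)=P(s+\lambda_*)/F(s+\lambda_*,\lambda_*)
\]
satisfies~\eqref{eq:cert} on $\CC_\delta$ for a suitable $\alpha_0$. Finally, $k(s)f(s-t)=F(s+\lambda_*,\lambda_*+t)/F(s+\lambda_*,\lambda_*)$ does not vanish when $|\lambda_*+t|\leq\nu$.
\end{proof}

\subsection{Stability analysis}

Conversely, with one input or one output, a certificate can be turned into a finite-dimensional controller.

\begin{thm}\label{thm:suf}
Let $\min(n_u,n_y)=1$ and $\alpha>0$. There is a constant $C$, independent of $\nu$, such that for all sufficiently large $\delta$ the existence of a $(\delta+3,\nu,\alpha)$-certificate implies
\[
\eps(\delta)\geq\nu\,\big(\delta+\log(1/\nu)\big)^{-C}.
\]
\end{thm}
\begin{proof}
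Transposing the plant and the controller does not change~\eqref{eq:F}, so we may assume $n_u=1$.

\emph{Step 1: high frequencies.} Let
\[
\Pi(s)=\prod_{s_j\in\CC_{\delta+3}}\frac{s-s_j}{s+2(\delta+3)+\bar s_j},\qquad\chi=\exp\big(1-(1-\Pi)^{-2/3}\big).
\]
For large $\delta$ the product is nonempty, so $\re(1-\Pi)>0$ in $\CC_{\delta+3}$. Thus $\chi$ and $(1-\chi)/\Pi$ are holomorphic there, and
\[
|\chi|\leq\exp\big(1-\tfrac12|1-\Pi|^{-2/3}\big)\leq e.
\]
Also, $|1-\Pi(s)|\leq\delta^C/|s|$ in $\CC_{\delta+3}$ for $|s|\geq10\delta$. With $q=\Delta k$ and $e_0=(1,0,\dots,0)$, define
\[
Q=\chi\cdot(q_1,\dots,q_m),\qquad\tilde q=(1-\chi)e_0+\chi q=(1-QG,\ Q).
\]
Let $\re s\geq-\delta-1$ and $|s|\geq10\delta$. Apply the submean inequality to $\log|q|$ on the unit circle around $s$. By~\eqref{eq:q} and by~\eqref{eq:mean} for $w$,
\[
\log|Q(s)|\leq m\log(1/\nu)+C|s|^{1/2}\log|s|-\tfrac12\delta^{-C}|s|^{2/3}.
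\]
Consequently $|Q(s)|\leq1/|s|$ for $\re s\geq-\delta-1$ and $|s|\geq R$, where $R=(\delta+\log(1/\nu))^C$.

\emph{Step 2: a small-gain estimate on one line.} We claim that there are $\delta'\in[\delta,\delta+1]$ and $\eps=\nu R^{-C}$ such that $\Delta(s-\lambda)\neq0$ and
\begin{equation}\label{eq:small}
|\tilde q(s)g(s-\lambda)-1|\leq\tfrac12\qquad(\re s=-\delta',\ |\lambda|\leq\eps).
\end{equation}
For $|s|\geq R$, the left-hand side equals $|Q(s)(G(s-\lambda)-G(s))|$, which is at most $C/R$. For $|s|\leq R$, we write it as
\begin{equation}\label{eq:low}
|\chi(s)|\,\Big|\frac{\Delta(s)}{\Delta(s-\lambda)}\,h(s-\lambda)-1\Big|,\qquad h=k(s)f(\cdot).
\end{equation}
Let $W_j$ be the Wronskian of the first $j+1$ entries of $f$, so that $W_0=\Delta$, and put $W_{-1}=1$. By the Frobenius factorization, $h$ solves
\[
(\partial-\psi_m)\cdots(\partial-\psi_0)h=0,\qquad\psi_j=W_j'/W_j-W_{j-1}'/W_{j-1}.
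\]
By Lemma~\ref{lem:log}, the $W_j$ have at most $R^C$ zeros in $|s|\leq8R$. Choose $\delta'$ so that the line $\re s=-\delta'$ is at distance at least $3r$ from them, with $r=R^{-C}$. By~\eqref{eq:landau} and Cauchy's estimate, the coefficients of the expanded differential equation are at most $R^C$ within distance $r$ of the segment $\{\re s=-\delta',\ |s|\leq R\}$.

In this region, the vector $v=(h,\nu h',\dots,\nu^mh^{(m)})$ satisfies $|v'|\leq R^C\nu^{-1}|v|$. By~\eqref{eq:cert}, $h(s)=1$ and $|v(s)|\leq R^C$. Take $\eps=\nu R^{-C}\leq r$ with $C$ large enough. Gr\"onwall's inequality gives $|h(s-\lambda)-1|\leq1/20$ for $|\lambda|\leq\eps$. Likewise, the bound on $\Delta'/\Delta$ gives $|\Delta(s)/\Delta(s-\lambda)-1|\leq1/20$. Since $|\chi|\leq e$, the quantity~\eqref{eq:low} is less than $1/2$. This proves the claim.

\emph{Step 3: rational approximation.} The row $Z=\tilde q/\Pi$ is real, is holomorphic on $\overline{\CC_{\delta'}}$, and tends to $e_0$ at infinity there. After a M\"obius change of variable it belongs to the disc algebra. It is therefore a uniform limit on $\overline{\CC_{\delta'}}$ of rows
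\[
\hat Z(s)=P(s)/(s+\delta'+1)^\ell,
\]
where $P$ is a real polynomial row, $P_0$ is monic of degree $\ell$, and the other entries have lower degree.

The column $\Pi g$ is bounded on $\overline{\CC_{\delta'}}$, and $Z\,\Pi g=1$. On the boundary line, $g(s-\lambda)$ is bounded uniformly for $|\lambda|\leq\eps$, and $|Z(s)g(s-\lambda)|\geq1/2$ by~\eqref{eq:small}. Take a close enough approximation and the controller given by Lemma~\ref{lem:char}. Then $F(\cdot,0)$ has no zero in $\overline{\CC_{\delta'}}$, and $F(\cdot,\lambda)$ has none on the line for $|\lambda|\leq\eps$. Moreover, $\hat Z(s)g(s-\lambda)\to1$ at infinity in the half-plane, uniformly in $\lambda$. By the argument principle, the number of zeros in $\CC_{\delta'}$ does not depend on $\lambda$, so it is zero.
\end{proof}

Theorems~\ref{thm:nec} and~\ref{thm:suf} together give the convex reduction.

\begin{cor}\label{cor:convex}
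Let $\min(n_u,n_y)=1$ and $\alpha\geq\alpha_0$. For all sufficiently large $\delta$,
\[
\frac{\nu_\alpha(\delta+3)}{\big(\delta-\log\nu_\alpha(\delta+3)\big)^C}\leq\min\big(1,\eps(\delta)\big)\leq\nu_\alpha(\delta-2),
\]
where the left-hand side is read as $0$ if $\nu_\alpha(\delta+3)=0$.
\end{cor}

\begin{rem}
For a scalar plant, $kf'=\Delta'/\Delta+q_1G'$, and $q_1$ plays the role of the control sensitivity. The convex problem is then the small-gain design for the first-order model $G-\lambda G'$. Corollary~\ref{cor:convex} bounds what any controller can gain over this design by exploiting the fact that the perturbation is one real number.
\end{rem}

\section{Limits of robustness}

\subsection{Infinite or vanishing margin}

\begin{thm}\label{thm:dich}
Let $n_u=1$. If there is a constant real row $X$ such that $\Delta XG$ has no zero in $\CC$, then $\eps(\delta)=\infty$ for all $\delta$. Otherwise, $\eps(\delta)\to0$ as $\delta\to\infty$.
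\end{thm}
\begin{proof}
We use one observation twice. If $\varphi\in\mathcal M$ and $\Delta\varphi$ is entire and zero-free, then $1/\varphi$ is entire with zero sequence $\Lambda$. By~\eqref{eq:hayman}, on circles with radii in $[r,2r]$ that avoid the thin set, its order is at most $1/2$.

\emph{Necessity.} Suppose that $\eps(\delta)>\nu$ for all $\delta$, with $0<\nu\leq1$ fixed. Take the certificates $k_\delta$ of Theorem~\ref{thm:nec}. We have $k_\delta\det\mathbf W=k_\delta\mathbf W\operatorname{adj}\mathbf W$, which is bounded on $\CC_\delta$ by $\exp(C\jb s^C)$. By the maximum principle, the $k_\delta$ are locally bounded. Along a sequence $\delta\to\infty$, they share the same interval of values of $t$ and converge to a real entire row $k$. This row has finite order, as an entire quotient of functions of finite order.

Put $\Phi(s,t)=k(s)f(s-t)$, so that $\Phi(s,0)=1$. By Hurwitz's theorem, $\Phi(\cdot,t)$ is zero-free for $t$ in a nondegenerate real interval. For these $t$, it is the exponential of a polynomial of degree less than a fixed integer $\ell$. The expression $\Phi^\ell\partial_s^\ell\log\Phi$ is a polynomial in $\Phi$ and its derivatives, hence is entire in $(s,t)$. It vanishes for $t$ in an interval, and therefore identically. An isolated zero of $\Phi(\cdot,t)$ would be a pole of $\partial_s^\ell\log\Phi$. Thus, for every complex $t$, the function $\Phi(\cdot,t)$ is either zero-free or identically zero.

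It follows that $k(s)f(\zeta)=0$ if and only if $k(0)f(\zeta-s)=0$. In other words, the zero set of $k(s)f(\cdot)$ is $s+\mathcal Z$, where $\mathcal Z$ is the zero set of $k(0)f(\cdot)$.

The nonzero function $k(0)g$ is bounded in a right half-plane, so its zeros there satisfy the Blaschke condition. If $\dist(\sigma,\mathcal Z)$ stayed bounded as $\sigma\to+\infty$, the Blaschke series would diverge like the harmonic series. Hence there are real $\sigma_l$ with $\dist(\sigma_l,\mathcal Z)\to\infty$. The zeros of $k(-\sigma_l)f(\cdot)$ then leave every compact set. Let $(Y,X)$ be a limit point of $k(-\sigma_l)/|k(-\sigma_l)|$. The function $\Delta(Y+XG)$ is not identically zero, so it is zero-free by Hurwitz's theorem.

Suppose that $Y\neq0$. Then $1/(Y+XG)$ is entire of order at most $1/2$ and is bounded on the imaginary axis. By the Phragm\'en--Lindel\"of and Liouville theorems, it is a nonzero constant. This is impossible, because it vanishes on $\Lambda$. Hence $Y=0$.

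\emph{Sufficiency.} This part adapts the classical high-gain argument for minimum-phase plants~\cite{Kwakernaak82}. Fix $\delta$ and $\eps$, and let $E=1/(XG)$. Choose a real $\sigma$ such that all $\mu_j=\sigma-s_j$ have real part at least $1$. By Hadamard's theorem, $\sum|\mu_j|^{-1}<\infty$ and $E(p+\sigma)=E(\sigma)\prod(1+p/\mu_j)$. Put $p=s+\delta$. The function
\[
T_\lambda(p)=\frac{E(s-\lambda)}{E(p+\sigma)}=\prod_j\Big(1-\frac{\sigma+\delta+\lambda}{p+\mu_j}\Big)
\]
is bounded on $\re p\geq0$ and tends to $1$ at infinity, uniformly for $|\lambda|\leq\eps$. Choose $r$ such that $\re T_\lambda\geq1/2$ for $|p|\geq r$, and put $\gamma=(r+1)(1+\sup|T_\lambda|)$. Then $|T_\lambda+\gamma/(p+1)|\geq1/2$ on $\re p\geq0$.

For $\ell$ so large that $s_j$ is real for $j>\ell$, consider a minimal realization of
\[
H(s)=-\frac{\gamma E(\sigma)}{p+1}\prod_{j\leq\ell}\frac{1+p/\mu_j}{1+p/\ell^2}\;X.
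\]
Up to a factor that is zero-free on $\re p\geq0$, the function~\eqref{eq:F} equals
\[
T_\lambda(p)+\frac{\gamma\,\Psi_\ell(p)}{p+1},\qquad\Psi_\ell(p)=(1+p/\ell^2)^{-\ell}\prod_{j>\ell}(1+p/\mu_j)^{-1}.
\]
On $\re p\geq0$, we have $|\Psi_\ell|\leq1$ and $\Psi_\ell\to1$ locally uniformly. Thus $(\Psi_\ell-1)/(p+1)\to0$ uniformly. For large $\ell$, the controller achieves the rate $\delta$ for all $|\lambda|\leq\eps$.
\end{proof}

\begin{rem}
For a scalar plant, the margin is infinite for all $\delta$ exactly when $G$ has no zero. One zero, however far to the left, makes it tend to zero.
\end{rem}

\subsection{Upper bounds on the margin}

Assume from now on the Weyl law
\begin{equation}\label{eq:weyl}
n(r)\sim c\,r^\rho,\qquad c>0,\quad\rho\geq1/2.
\end{equation}
After the change of scale $s=-\delta x$, the eigenvalues in $\CC_\delta$ have the limiting density $\rho t^{\rho-1}$ on $[0,1]$. Its Green potential in the half-plane and the maximum of this potential are
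\[
U_\rho(x)=\int_0^1\log\frac{2-x-t}{|x-t|}\,\rho t^{\rho-1}\dd t,\qquad\kappa_\rho=\max_{0\leq x\leq1}U_\rho(x)>0.
\]
The function $U_\rho$ is continuous and $U_\rho(1)=0$, so the maximum is attained at some $x_*<1$. Two values are explicit:
\begin{equation}\label{eq:kappa}
\kappa_{1/2}=U_{1/2}(0)=2\sqrt2\log(1+\sqrt2),\qquad\kappa_1=2\log(1+\sqrt2).
\end{equation}
Indeed, for $0\leq y\leq1$,
\begin{align*}
U_{1/2}(y^2)&=\int_0^1\log(2-y^2-t^2)\,\dd t+2-(1+y)\log(1+y)-(1-y)\log(1-y),\\
U_1(1-y)&=(1+y)\log(1+y)-(1-y)\log(1-y)-2y\log y.
\end{align*}
The first expression is decreasing in $y$, and the second is largest at $y=1/\sqrt2$.

\begin{thm}\label{thm:upper}
Under~\eqref{eq:weyl}, the bound
\[
\eps(\delta)\leq\exp\big(-(\vartheta\kappa_\rho-o(1))\,n(\delta)\big)\qquad(\delta\to\infty)
\]
holds in each of the following cases:
\begin{itemize}
\item[(a)] with $\vartheta=1/m$, if $\rho>1/2$, for any $n_u$ and $n_y$;
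\item[(b)] with $\vartheta=1$, if the plant is scalar and $G$ has a zero;
\item[(c)] with $\vartheta=2$, if the plant is scalar and $c_ib_i$ has a constant sign for large $i$.
\end{itemize}
\end{thm}
\begin{proof}
Write $n=n(\delta)$. We may assume that $\nu=\frac12\min(1,\eps(\delta+2))$ is positive. Since $n(\delta+2)\sim n$, it suffices to prove the bound for $\nu$. Let $k$ be given by Theorem~\ref{thm:nec}, and put $q=\Delta k$.

\emph{Step 1: bounds on a contour.} Fix $A>2$. For large $\delta$, choose $\delta'\in((1-1/A)\delta,\delta)$ and $R\in[A\delta,2A\delta]$ such that the boundary of
\[
\Omega=\{s:\ \re s>-\delta',\ |s|<R\}
\]
avoids the thin set of $w$ (and that of $G$, for a scalar plant) and satisfies $\omega\leq R^C$. This is possible because the excluded values of $\delta'$ and $R$ have measure $o(\delta)$. If $\rho>1/2$, then~\eqref{eq:q} and~\eqref{eq:hayman} give
\begin{equation}\label{eq:b1}
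\log|q|\leq m\log(1/\nu)+o(n)\qquad\text{on }\partial\Omega.
\end{equation}
For a scalar plant, $q_0=1-q_1G$, so $|q_0|\leq1+C\nu^{-1}\omega^C|G/G'|$. Since $\tau(G')\leq\tau(G)$, we get for every $\rho\geq1/2$
\begin{equation}\label{eq:b2}
\log|q_0|\leq\log(1/\nu)+o(n)\qquad\text{on }\partial\Omega.
\end{equation}
These estimates hold for each fixed $A$. They therefore remain true if $A$ tends to infinity slowly enough with $\delta$. We make such a choice, so that $\delta'/\delta\to1$ and $R/\delta\to\infty$.

\emph{Step 2: division by the zeros.} Let $h$ be holomorphic on $\overline\Omega$. Suppose that it vanishes at $O(n)$ points $\zeta_l\in\Omega$, counted with multiplicity, with $|\zeta_l|\leq2\delta$. Suppose also that the measures giving mass $1/n$ to each point $-\zeta_l/\delta$ converge weakly to $\ell\rho t^{\rho-1}\dd t$ on $[0,1]$. We claim that, if $s\in\Omega$ and $-s/\delta\to x\in[0,1)$, then
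\begin{equation}\label{eq:div}
\log|h(s)|\leq\max_{\partial\Omega}\log|h|-(\ell\,U_\rho(x)-o(1))\,n.
\end{equation}
Each factor $(s-\zeta_l)/(s+2\delta'+\bar\zeta_l)$ has modulus $1$ on the vertical side of $\Omega$ and $1-O(\delta/R)$ on the arc. Their product thus has modulus $e^{-o(n)}$ on $\partial\Omega$. The maximum principle gives
\[
\log|h(s)|\leq\max_{\partial\Omega}\log|h|+o(n)-\sum_l\log\Big|\frac{s+2\delta'+\bar\zeta_l}{s-\zeta_l}\Big|.
\]
Truncate the nonnegative terms of the sum at a fixed height, pass to the weak limit, and let the height tend to infinity. This proves~\eqref{eq:div}.

\emph{Step 3: the three cases.} For (a), apply~\eqref{eq:div} with $\ell=1$ to the entries of $q$, which vanish on $\Lambda\cap\Omega$. Take $s=-\delta x_*+i\sqrt\delta$. At this point $|g|\leq\delta^C$, and $qg=1$ gives $|q|\geq\delta^{-C}$. By~\eqref{eq:b1}, $m\log(1/\nu)\geq(\kappa_\rho-o(1))n$.

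For (b), only $\rho=1/2$ remains. Let $s$ be a fixed zero of $G$, so that $q_0(s)=1$. Apply~\eqref{eq:div} to $q_0$ with $\ell=1$ and $x=0$, and use~\eqref{eq:b2} and~\eqref{eq:kappa}.

For (c), $G$ has a real zero between any two consecutive real poles far enough to the left. The real function $q_0$ equals $0$ at the poles and $1$ at these zeros. Hence $h=q_0-\frac12$ has at least two zeros in each such gap contained in $\Omega$. Apply~\eqref{eq:div} with $\ell=2$ at a pole $s$ such that $-s/\delta\to x_*$, which exists by~\eqref{eq:weyl}. There $|h(s)|=1/2$, and~\eqref{eq:b2} concludes the proof.
\end{proof}

\subsection{Exact exponent}

The next theorem needs no sign condition. Its hypotheses exclude modes that are nearly equal or nearly invisible.

\begin{thm}\label{thm:lower}
Let the plant be scalar with simple eigenvalues, and let $n(r)=c\,r^\rho+O(r^{\rho'})$ with $c>0$, $\rho\geq1/2$ and $0\leq\rho'<\rho$. Assume that the residue $r_j$ of $G$ at $s_j$ satisfies $|r_j|\geq\jb{s_j}^{-C}$, and that $|s_j-s_l|\geq\jb{s_j}^{-C}$ for $l\neq j$. Then
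\[
\eps(\delta)\geq\exp\big(-(2\kappa_\rho+o(1))\,n(\delta)\big).
\]
\end{thm}
\begin{proof}
Put $\delta'=\delta+4$ and $n=n(\delta)$. The indices below run over the eigenvalues in $\CC_{\delta'}$. Define
\[
\beta_j(s)=\frac{s-s_j}{s+2\delta'+\bar s_j},\qquad\Pi_j=\prod_{l\neq j}\beta_l,\qquad Q=\sum_j\frac{2(\re s_j+\delta')}{r_j}\,\beta_j\,\frac{\Pi_j^2}{\Pi_j(s_j)^2}.
\]
Then $Q$ is real, $Q(s_j)=0$ and $Q'(s_j)=1/r_j$. Moreover, $|Q|\leq\delta^C\max_j|\Pi_j(s_j)|^{-2}$ on $\CC_{\delta'}$.

We estimate $-\log|\Pi_j(s_j)|=\sum_{l\neq j}\log|1/\beta_l(s_j)|$, uniformly in $j$. Fix $0<\theta<1$. The terms with $|s_l-s_j|>\theta\delta$ contribute at most $(\kappa_\rho+o(1))n$, by weak convergence and the uniform continuity of the truncated Green kernel. For $0<t\leq1$, at most $Cn(\sqrt t+\delta^{\rho'-\rho})$ eigenvalues lie within $t\delta$ of $s_j$, and there is none other than $s_j$ if $t<\delta^{-C}$. Each term is at most $\log(3\delta/|s_l-s_j|)$. Integration by parts therefore bounds the contribution of the remaining terms by
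\[
Cn\big(\sqrt\theta\log(3/\theta)+\delta^{\rho'-\rho}\log\delta\big).
\]
Letting $\delta\to\infty$ and then $\theta\to0$, we obtain $1+|Q|\leq1/\nu$ on $\CC_{\delta'}$, with $\nu=\exp(-(2\kappa_\rho+o(1))n)$.

The row $k=\Delta^{-1}(1-QG,\ Q)$ is holomorphic in $\CC_{\delta'}$ and satisfies $kf=1$. The holomorphic function $kf'=\Delta'/\Delta+QG'$ is bounded by $C\omega^C/\nu$. By~\eqref{eq:circle} and the maximum principle, it is bounded by $\jb s^\alpha/\nu$ on $\CC_{\delta+3}$, with $\alpha$ independent of $\delta$. Thus $k$ is a $(\delta+3,\nu,\alpha)$-certificate, and Theorem~\ref{thm:suf} applies.
\end{proof}

Combining this result with Theorem~\ref{thm:upper}(c) gives the exact exponent.

\begin{cor}\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:lower}, assume that $c_ib_i$ has a constant sign for large $i$, as in the collocated case $c_i=b_i$. Then
\[
\lim_{\delta\to\infty}\frac{\log(1/\eps(\delta))}{n(\delta)}=2\kappa_\rho.
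\]
\end{cor}

\section{Applications}

\subsection{Toy example}

The toy example of~\cite[Section~5.1]{BLV} has the eigenvalues $\frac12\pm2i$, followed by the eigenvalues $-j^2$, $j\geq1$, with residues equal to $1$. Corollary~\ref{cor:exact} applies with $n(r)=\sqrt r+O(1)$ and gives
\[
\eps(\delta)=(1+\sqrt2)^{-(4\sqrt2+o(1))\sqrt\delta}.
\]
Asymptotically, about $2.17$ decimal digits of $\lambda$ per moved mode are necessary and sufficient.

\subsection{Rod with point sensors}

For~\eqref{eq:rod}, the function $\sum_lX_l\cosh(\xi_l\sqrt s)$ has order at most $1/2$, so it is zero-free only if it is a nonzero constant. By Theorem~\ref{thm:dich}, the margin is infinite if one sensor is at the insulated end $\theta=0$. For every other finite set of point sensors, it tends to zero. With a single sensor at $\xi>0$, Theorem~\ref{thm:upper}(b) gives
\[
\eps(\delta)\leq\exp\big(-(\kappa_{1/2}/\pi-o(1))\sqrt\delta\big).
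\]

\subsection{Heat equation in several dimensions}

Consider~\eqref{eq:heat} with $d\geq2$. For every bounded domain and every finite family of profiles, Theorem~\ref{thm:upper}(a) gives a constant $c'>0$ such that
\[
\eps(\delta)\leq\exp(-c'\delta^{d/2})\qquad\text{for large }\delta.
\]

The power $d/2$ is optimal. Take $\mathcal O=\prod_{l=1}^d(0,\ell_l)$, where the numbers $\ell_l^{-2}$ are algebraic and linearly independent over $\mathbb Q$, and take $\mathsf b_1=\mathsf c_1=\theta_1\cdots\theta_d$. The eigenvalues $-\pi^2\sum_lj_l^2/\ell_l^2$ are simple, and Liouville's inequality gives polynomial lower bounds on their gaps. The residues are a fixed positive multiple of $(j_1\cdots j_d)^{-2}$. Counting lattice points gives $n(r)=c\,r^{d/2}+O(r^{(d-1)/2})$. Corollary~\ref{cor:exact} therefore applies. For $d=2$, we have $c=|\mathcal O|/(4\pi)$, and
\[
\eps(\delta)=(1+\sqrt2)^{-(4+o(1))n(\delta)}=(1+\sqrt2)^{-(1+o(1))|\mathcal O|\delta/\pi}.
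\]

\subsection{Effect of the number of sensors}

With one input and $p$ independent outputs, the exponent in Theorem~\ref{thm:upper}(a) is $\kappa_\rho/p$. We show that this general bound cannot be improved by more than a factor $2$.

Let $\mathcal A$, $\mathsf b$, $\Delta$, $N=\Delta G$, $n$ and $\eps$ refer to the box above. For distinct real $\gamma_1,\dots,\gamma_p$, drive $p$ modified copies with the same input:
\[
\dot z_j=(\mathcal A-\gamma_j\mathsf b\mathsf b^*+\lambda I)z_j+\mathsf bu,\qquad y_j=\mathsf b^*z_j,\qquad1\leq j\leq p.
\]
Copy $j$ is self-adjoint, with transfer function $N/\Delta_j$, where $\Delta_j=\Delta+\gamma_jN$. The zeros of the $\Delta_j$ are simple and distinct, so the new plant satisfies Assumptions~\ref{a1} and~\ref{a2}. By interlacing, its counting function is $n_p=pn+O(1)$.

The entries of its column $f$ are $\prod_l\Delta_l$ and the products $N\prod_{l\neq j}\Delta_l$. They form a basis of the homogeneous polynomials of degree $p$ in $(\Delta,N)$. Let $F=P_0(s)\Delta(s-\lambda)+P_1(s)N(s-\lambda)$ come from a controller for the box. In this basis, $F^p$ has first coefficient $P_0^p$, and its other coefficients have degree at most $p\deg P_0$. By Lemma~\ref{lem:char}, $F^p$ is the characteristic function of the new plant with some controller. Its margin $\eps_p$ is therefore at least $\eps$. With Theorem~\ref{thm:upper}(a), we obtain
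\[
\frac{\kappa_{d/2}}p-o(1)\leq\frac{\log(1/\eps_p(\delta))}{n_p(\delta)}\leq\frac{2\kappa_{d/2}}p+o(1).
\]

\section{Conclusions}

For the plants considered here, the need for accurate spectral data at large decay rates is not an artefact of modal design. With one input, it is shared by all finite-dimensional linear time-invariant controllers, unless a combination of the measurements has no invariant zero. For the heat equation in dimension $d\geq2$, the number of correct digits of the reaction coefficient must grow at least linearly with the number of modes to be moved. Going beyond these limits requires a different class of controllers, for instance adaptive ones~\cite{SK10}.

Two questions remain open. We have not proved the converse of Theorem~\ref{thm:nec} when there are both several inputs and several outputs. We have also not determined the exact exponent without the sign condition. For scalar plants as in Theorem~\ref{thm:lower} with at least one zero, our results place it between $\kappa_\rho$ and $2\kappa_\rho$.

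\end{document}
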